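# Sharpness-Aware Minimization Alone can Achieve Optimal Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with Sharpness-Aware Minimization (SAM) resist adversarial examples better than standard ones. The existing explanation covers linear models and predicts only a modest gain. We prove that in nonlinear networks the gain can be the largest possible. For wide two-layer ReLU networks on a class of high-dimensional datasets, unmodified SAM with a large enough radius converges to a network that follows the nearest-neighbor rule around the data. Its robust radius is asymptotically optimal among all classifiers, so adversarial training (AT) cannot beat it. From the same initialization, standard training on $n$ examples reaches only radius $\tilde O(n^{-1/2})$. The gain comes from SAM's one-step ascent and not from its objective: on orthonormal data, every global minimizer of that objective has radius $O(n^{-1/2})$. For Gaussian mixtures with constant noise, the guarantee for SAM extends to test data.

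## 1 Introduction

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) looks for weights whose loss stays small under perturbation. In per-example form, its objective is

$$
J(\theta)=\frac1n\sum_{i=1}^n\max_{\|\epsilon\|\le\rho}L_i(\theta+\epsilon)+\lambda\|\theta\|^2, \tag{1}
$$

where $L_i$ is the loss on example $i$ and $\rho$ is the perturbation radius. The SAM algorithm replaces the inner maximum by one ascent step:

$$
\theta\leftarrow\theta-\eta\,\nabla L_i\Big(\theta+\rho\frac{\nabla L_i(\theta)}{\|\nabla L_i(\theta)\|}\Big). \tag{2}
$$

Wei, Zhu and Zhang (2023) observed that SAM improves adversarial robustness although it never sees a perturbed input. They proposed it as a cheap substitute for Adversarial Training (AT). Their theory and its sequel (Zhang et al., 2024) study the minimizer of the SAM objective for a linear classifier, where the weight on a robust feature grows by a factor $1+O(\rho^2)$. This leaves two research questions (**RQs**) for neural networks:

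- **RQ1**: Can SAM alone provably reach the robustness that AT aims for, on tasks where standard training fails?
- **RQ2**: Does such robustness come from the objective (1) or from the algorithm (2)?

We answer **RQ1** by determining the function that SAM learns. With a large radius, its ascent step stops each neuron from learning the examples of its own class. A neuron is then only pushed away from the opposite class. We show that this turns a wide ReLU network into a nearest-neighbor classifier.

We answer **RQ2** by solving (1) on orthonormal data. Every minimizer merges the examples of each class into a single feature and is therefore fragile. On the same data, the algorithm (2) is optimally robust.

Our contributions are as follows.

1. We give an asymptotic formula for the output of a SAM-trained two-layer ReLU network. It holds uniformly on caps of constant radius around the data (Theorem 2).
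2. We deduce that SAM attains the optimal robust radius on the training set (Theorem 4) and a near-optimal radius on test data from Gaussian mixtures (Theorem 5).
3. We separate SAM by a factor of about $\sqrt n$ both from standard training (Theorem 1) and from the minimizers of its own objective (Theorem 3).

## 2 Background and related work

### 2.1 Sharpness-aware minimization (SAM)

The implicit bias of SAM has been studied for diagonal linear networks (Andriushchenko & Flammarion, 2022; Moon et al., 2026). For ReLU networks, Andriushchenko et al. (2023) identified a term in the SAM update that lowers pre-activations.

The closest mechanism to ours is due to Chen et al. (2023). They showed that the ascent step can switch off neurons on noise patches and so prevent memorization. We use the same switching effect, applied to whole examples. Their result concerns clean test error.

It is also known that SAM with a constant radius can stop at points that are not minimizers (Si & Yun, 2023; Park et al., 2025), and that sharpness alone does not explain its generalization (Wen et al., 2023).

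### 2.2 Adversarial robustness

The standard defense against adversarial examples (Szegedy et al., 2014) is AT (Madry et al., 2018), which minimizes

$$
L^{AT}_r(f)=\frac1n\sum_{i=1}^n\max_{\|\delta\|\le r}\ell\big(y_if(x_i+\delta)\big). \tag{3}
$$

Without such a defense, gradient methods provably find fragile two-layer ReLU networks. This was shown for nearly orthogonal points by Vardi et al. (2022) and for $k$ nearly orthogonal clusters by Frei et al. (2023), where the robust radius falls short of the optimum by a factor $\sqrt k$. Li et al. (2025) traced the failure to *feature averaging*.

The known remedies in this setting change the learning problem. Min & Vidal (2024; 2025) replace ReLU by a polynomial activation, and Li et al. (2025) give the learner the cluster identities. On the side of SAM, Walter et al. (2025) discuss the limits of flatness as a robustness guarantee, and Crawford et al. (2026) study its robustness empirically.

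Nearest-neighbor behavior is known for infinitely wide and deep kernel networks with specially chosen activations (Radhakrishnan et al., 2022). To our knowledge, neither this behavior nor optimal robustness has been established for ReLU networks trained with SAM.

## 3 Intuitive understanding

This section is informal, and the proofs do not rely on it.

Consider a positive example. Standard training raises the positive neurons that are active on it and lowers the active negative ones. Each positive neuron thus accumulates many positive examples. An attacker can exploit this by moving slightly along all of them at once.

SAM first takes an ascent step, which lowers the active positive neurons. If the radius is large, it switches them off, and they receive no gradient. The active negative neurons stay on and are pushed down as usual. So every neuron retreats from the opposite class until it is silent there.

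All these updates lower the neuron's bias, while their effects on its weight vector are spread over many directions. The bias therefore does most of the work. It falls to roughly minus the largest of $n$ Gaussian pre-activations, which is $\sqrt{2\log n}$ standard deviations.

At this threshold, a random neuron fires on two inputs of correlation $c$ with probability about $n^{-2/(1+c)}$. The influence of a training point therefore grows steeply with its correlation to the input, and the nearest point dominates. The many weakly correlated points, which the averaging attack exploits, contribute only $\sqrt n\cdot n^{-2}$ in total. The nearest point outweighs them once $c>1/3$.

## 4 Theoretical analysis

We first define the model. We then treat standard training, AT and SAM in turn, and finally compare them.

### 4.1 A binary classification model

Fix constants $q\in[0,1)$ and $C_0$, let $n\to\infty$, and put $\Lambda=(\log n)^{C_0}$. All norms are Euclidean.

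**Data.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary unit vectors whose Gram matrix $G$ satisfies

$$
\Lambda^{-1}I\preceq G\preceq\Lambda I,\qquad -\tfrac12\le G_{il}\le q\quad(i\ne l). \tag{4}
$$

They are partitioned arbitrarily into groups of size at most $\Lambda$. Each group receives an independent uniform label in $\{\pm1\}$. This covers orthonormal data as well as the noisy clusters of Section 5. We write $S_y=\{i:y_i=y\}$.

**Network.** For a unit vector $x$, let $\tilde x=(x,1)$ and

$$
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m\Big([u_{+,j}\cdot\tilde x]_+-[u_{-,j}\cdot\tilde x]_+\Big).
$$

Other nonzero inputs are normalized first, so $f_\theta(x)=f_\theta(x/\|x\|)$. The trained parameters $\theta=(u_{\pm,j})$ are the first-layer weights and biases.

We use the symmetric initialization $u_{+,j}=u_{-,j}=(\sigma w_j,0)$ with independent $w_j\sim\mathcal N(0,I_d)$, and assume

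$$
d^{-1/2}\le\sigma\le1,\qquad dn^{16}\le m\le n^{C_0}.
$$

We have not optimized the exponent 16.

**Training.** Let $\ell(z)=\log(1+e^{-z})$ and $L_i(\theta)=\ell(y_if_\theta(x_i))$. We run (2) with any step size $\eta\in(0,1]$. Each epoch visits every example once, in any order. The derivative of ReLU at zero is zero, and a zero gradient gives a zero perturbation.

The *robust radius* $r(f)$ is the supremum of those $r$ for which $y_if(x_i+\delta)>0$ for all $i$ and all $\|\delta\|\le r$. It is zero if there is no such $r$. "With high probability" means with probability $1-o(1)$ over the labels and the initialization.

### 4.2 Standard training (ST)

Standard training is the case $\rho=0$. Our bound also covers SAM with a small radius.

**Theorem 1 (Standard training).** *Let $0\le\rho\le n$. With high probability, each of the first $e^n$ iterates $f$ satisfies*

$$
r(f)\le\frac{\Lambda^{3/2}\log^2n}{\sqrt n}.
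$$

*Moreover, whenever $f$ classifies the training set correctly, all but $O(n/\log n)$ training points have an adversarial example within this distance.*

### 4.3 Adversarial training (AT)

Let $\Delta$ be the smallest distance between two oppositely labeled training points. By (4), $\sqrt{2-2q}\le\Delta\le\sqrt3$. The midpoint of a closest such pair cannot receive both labels, so every classifier satisfies

$$
r(f)\le\Delta/2. \tag{5}
$$

We take (5) as the benchmark for AT. It bounds what AT can achieve with any architecture and any amount of computation.

### 4.4 Sharpness-Aware Minimization (SAM)

For a unit vector $x$, let $c_y(x)=\max_{i\in S_y}x\cdot x_i$. The nearest-neighbor rule predicts the label $y$ with the larger $c_y(x)$. The following is our main result.

**Theorem 2 (Sharpness-aware minimization).** *Let $\rho\ge2\sigma\sqrt{m\log m}$ and fix $\kappa>0$. With high probability, the iterates of SAM are constant after $\lceil2\sigma\sqrt{m\log m}/\eta\rceil$ epochs, and the final network satisfies*

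$$
y\,f^{SAM}(x)=\sigma\sqrt m\;n^{-\frac{2}{1+c_y(x)}+o(1)}>0,
$$

*uniformly over all unit vectors $x$ and labels $y$ such that*

$$
c_y(x)\ge\max\{c_{-y}(x),1/3\}+\kappa .
$$

The required radius is large compared with the pre-activations but small compared with the weights. The initial parameter vector has norm about $\sigma\sqrt{2md}$, so the relative radius is about $\sqrt{2\log m/d}=o(1)$.

One might expect the exact solution of (1) to be at least as robust. It is not, for any radius, depth or activation.

**Theorem 3 (Minimizers of the SAM objective).** *Let the inputs be orthonormal, with at least $n/4\ge2$ in each class. Consider any model given on unit vectors by $f_\theta(x)=\Psi(Wx+b,\psi)$, where $\Psi$ is continuous and $\theta=(W,b,\psi)$. For every $\rho\ge0$ and $\lambda>0$, every global minimizer of (1) has $Wx_i=Wx_l$ whenever $y_i=y_l$. Consequently,*

$$
r(f_\theta)\le\sqrt{8/n}.
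$$

Theorems 2 and 3 both apply to the network of Section 4.1 on orthonormal data. Together they answer **RQ2** in this model.

### 4.5 Relation between SAM and AT

Theorem 2 implies that SAM solves the optimization problem of AT, up to the largest feasible attack radius.

**Theorem 4.** *Under the assumptions of Theorem 2, for every fixed $\kappa>0$, with high probability*

$$
r(f^{SAM})\ge\Delta/2-\kappa,\qquad\text{and}\qquad L^{AT}_r(f^{SAM})\le e^{-n^6}\quad\text{for all }0\le r\le\Delta/2-\kappa .
$$

This answers **RQ1**. SAM achieves it with two gradients per step, on clean inputs, and without knowing the attack radius. For orthonormal data, the results compare as follows.

| Method | Robust radius |
|---|---|
| Standard training | $\tilde O(n^{-1/2})$ |
| Any minimizer of the SAM objective (1) | at most $\sqrt{8/n}$ |
| The SAM algorithm (2) with large $\rho$ | $1/\sqrt2-o(1)$ |
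| Any classifier, including AT | at most $1/\sqrt2$ |

Appendix A contains the proofs.

## 5 Application to Gaussian mixtures

We now turn to unseen data, using the mixture of Min & Vidal (2024) with random cluster labels. Let $\mu_1,\dots,\mu_k\in\mathbb R^d$ be orthonormal, and give each an independent uniform label. To draw an example, choose a cluster $a$ uniformly and return its label together with

$$
x=\frac{\mu_a+\nu\xi}{\|\mu_a+\nu\xi\|},\qquad \xi\sim\mathcal N(0,I_d/d).
$$

**Theorem 5.** *Fix $\nu\in(0,2/5]$, $C>1$ and $\kappa>0$, and put $q_0=1/(1+\nu^2)$. Draw $n$ examples, where $2k\log k\le n\le k\log^Ck$ and $d\ge4n$, and train as in Theorem 2. With high probability over the labels, the sample and the initialization:*

1. *The network $f^{SAM}$ has robust test accuracy $1-o(1)$ at radius $q_0/\sqrt2-\kappa$.*
2. *No classifier has robust test accuracy above $1/2+o(1)$ at radius $\sqrt{q_0/2}+\kappa$.*

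The ratio of the two thresholds is $(1+\nu^2)^{-1/2}$. It exceeds $0.92$ and tends to $1$ as $\nu\to0$. Part 1 includes clean accuracy $1-o(1)$. It needs only binary labels, and its sample size is optimal up to logarithms, because the label of an unseen cluster cannot be predicted.

## 6 Conclusion

We proved that SAM alone can make a ReLU network optimally robust, on data where standard training and exact minimization of the SAM objective both fail. The cause is the ascent step, which blocks learning from a neuron's own class and leads to a nearest-neighbor classifier.

The results are asymptotic and concern $\ell_2$ attacks. They assume normalized inputs, batch size one, a fixed output layer and a large polynomial width. The radius in Theorem 2 is so large that the perturbed loss ends at $\log2$, even though the clean and adversarial losses vanish. We do not claim that practical training operates in this regime. The behavior of SAM between the radii of Theorems 1 and 2 remains open.

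## A Proofs

Throughout, $n$ is large. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. All $o(1)$ terms depend only on $n$ and on the constants fixed so far. The concentration inequalities we use are in Boucheron et al. (2013).

By (4), every unit vector $x$ satisfies

$$
\sum_i(x\cdot x_i)^2\le\Lambda,\qquad\sum_i|x\cdot x_i|\le\sqrt{n\Lambda}. \tag{6}
$$

By Hoeffding's inequality, both classes have at least $n/3$ points except with negligible probability. Note also that $\sigma\sqrt m\ge n^8$.

We record the form of one step on an example $(x,y)$. Suppose $M\ge1$ neurons are active, meaning that their pre-activation at $x$ is positive. The ascent step leaves the other neurons unchanged. It lowers the pre-activation of each active neuron of output sign $y$, and raises that of each active neuron of sign $-y$, by

$$
\tau=\rho\sqrt{2/M}. \tag{7}
$$

Let $\hat f$ be the perturbed output and put $\omega=1/(1+e^{y\hat f})$. The descent step updates exactly the neurons that are active after the ascent. It adds $\eta\omega\tilde x/\sqrt m$ to those of sign $y$ and subtracts it from those of sign $-y$.

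### A.1 Proof for Theorem 1

**Proof.** Let $v$ be the shortest vector with $v\cdot x_i=y_i$ for all $i$. By (4), $\|v\|^2\le n\Lambda$. Put

$$
\gamma=\frac{\Lambda\log^2n}{n},\qquad r=\gamma\sqrt{n\Lambda},\qquad x_l'=\frac{x_l-\gamma y_lv}{\|x_l-\gamma y_lv\|}.
$$

The perturbation $-\gamma y_lv$ has norm at most $r$, which is the bound in the theorem. Also $\gamma\le r^2$.

*Kernel approximation.* This part is a standard lazy-training argument (cf. Ji & Telgarsky, 2020). Let $a_i$ be the sum of $\eta\omega$ over the steps taken so far on example $i$, and let $A=\sum_ia_i$. Define

$$
K(c)=(1+c)\Big(\frac12+\frac{\arcsin c}{\pi}\Big),\qquad\phi(x)=\sum_ia_iy_iK(x\cdot x_i).
$$

Let $X$ be the set of the $2n$ points $x_l,x_l'$. Call $j$ *stable* if $|\sigma w_j\cdot x|>3n^3/\sqrt m$ for all $x\in X$. An index is unstable with probability at most $6n^{-4}$. By the inequalities of Markov and Hoeffding, the following hold with high probability:

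- At most $mn^{-3.5}$ indices are unstable.
- For each $i$, at least $m/4$ stable indices have $w_j\cdot x_i>0$.
- For all $i$ and $x\in X$, we have $\frac2m(1+x\cdot x_i)\,\#\{j:w_j\cdot x>0,\ w_j\cdot x_i>0\}=K(x\cdot x_i)+O(n^{-4})$.

While $A\le n^3$, each pre-activation has moved by at most $2n^3/\sqrt m$. Hence $M\ge m/2$ and $\tau\le2n/\sqrt m$. So stable neurons keep their activation pattern, even after the ascent step. An unstable pair contributes at most $4A/m$ to $|f|$. Therefore

$$
|f(x)-\phi(x)|\le An^{-3}\qquad(x\in X). \tag{8}
$$

To bound $A$, let $P=\sum_{i,l}a_ia_ly_iy_lK(G_{il})$. The Taylor coefficients of $K$ are nonnegative, and the linear one is at least $1/2$. By the Schur product theorem, $(K(G_{il}))\succeq G/2$, so $P\ge A^2/(2n\Lambda)$.

One step increases $P$ by $2\eta\omega\,y\phi(x)+2\eta^2\omega^2$. Since $f$ is $2$-Lipschitz in $\theta$, (8) gives $y\phi(x)\le y\hat f+2n+1$. Also $\omega\,y\hat f\le n\omega+ne^{-n}$. The increase is thus at most $8n\eta\omega+2ne^{-n}$. Within $e^n$ steps we get $P\le8nA+2n$, and so $A\le20n^2\Lambda<n^3$. By induction, (8) holds throughout.

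*The margins are small.* Let $\bar y$ be the mean label and put $k_{li}=K(G_{li})-K(0)$, so that $|k_{li}|\le2|G_{li}|$. By (6) and Hoeffding's inequality over the groups, with high probability $|\bar y|\le\sqrt{\Lambda\log n/n}$ and $|\sum_ly_lk_{li}|\le\Lambda\log n$ for all $i$. Hence

$$
\sum_l(y_l-\bar y)\phi(x_l)=\sum_ia_iy_i\sum_l(y_l-\bar y)k_{li}\le2A\Lambda\log n.
$$

If some $y_lf(x_l)\le0$, then $r(f)=0$ and we are done. Otherwise $A>0$ and $(y_l-\bar y)f(x_l)\ge y_lf(x_l)/2>0$. By (8),

$$
\sum_ly_lf(x_l)\le6A\Lambda\log n. \tag{9}
$$

*The attack succeeds.* We have $x_l'\cdot x_i=G_{li}-\gamma y_ly_i+O(r^2)(|G_{li}|+\gamma)$. On the interval $[-0.6,(1+q)/2]$ we have $1/4\le K'\le O(1)$. For $l\ne i$ this gives

$$
y_ly_i\big(K(x_l'\cdot x_i)-K(G_{li})\big)\le-\gamma/5+O(r^2)|G_{li}|.
$$

The same holds for $l=i$, because then the left side is nonpositive and $\gamma\le r^2$. By (6) and (8),

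$$
y_lf(x_l')\le y_lf(x_l)+e_l-\gamma A/6,\qquad\text{where } e_l\ge0\text{ and }\sum_le_l=O(r^2\sqrt{n\Lambda})A=o(A).
$$

By (9), the right side is nonnegative for only $O(\Lambda\log n/\gamma)=O(n/\log n)$ indices $l$. $\square$

### A.2 Proof for Theorem 2

Write $\chi(c)=2/(1+c)$ and $T=\sqrt{2\log n}$.

#### Step 1: Reduction to a flow for one neuron

For $S\subseteq[n]$ and $w\in\mathbb R^d$, consider

$$
V(0)=(w,0),\qquad V'(s)=-\sum_{i\in S}\mathbf 1[V(s)\cdot\tilde x_i>0]\,\tilde x_i .
$$

Put $g_i=w\cdot x_i$ and $z_i(s)=V(s)\cdot\tilde x_i$. Call $i\in S$ *active* when $z_i(s)>0$. Since $\tilde x_i\cdot\tilde x_l\in[1/2,2]$, every $z_i$ is nonincreasing. So $i$ is active exactly on an interval $[0,\alpha_i)$, with $\alpha_i\le[g_i]_+/2$. The flow is piecewise linear and stops at

$$
V_S(w)=(w,0)-\sum_{i\in S}\alpha_i\tilde x_i.
$$

For all $u,u'$ we have

$$
\big(\mathbf 1[u\cdot\tilde x_i>0]-\mathbf 1[u'\cdot\tilde x_i>0]\big)\,(u-u')\cdot\tilde x_i\ge0. \tag{10}
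$$

Differentiating the distance between two flows and using (10) shows that $V_S$ is $1$-Lipschitz, and that

$$
\|V_S(w)\|\le\|w\|,\qquad\|V_S(w)-V_{S\setminus\{i\}}(w)\|\le\sqrt2\,\alpha_i . \tag{11}
$$

Here $\alpha_i$ refers to the flow for $S$. From now on $w\sim\mathcal N(0,I_d)$, and $F_S(x)=\mathbb E[V_S(w)\cdot\tilde x]_+$.

**Lemma 1.** *With high probability, SAM stops within the stated number of epochs, and*

$$
\sup_{\|x\|=1}\Big|\frac{f^{SAM}(x)}{\sigma\sqrt m}-\big(F_{S_-}(x)-F_{S_+}(x)\big)\Big|\le n^{-2}.
$$

**Proof.** With probability at least $1-n/m$, all $w_j\cdot x_i\le2\sqrt{\log m}$. By (7), $\tau\ge\rho/\sqrt m\ge2\sigma\sqrt{\log m}$.

Suppose no pre-activation at a training point has increased so far. Then the ascent step on $(x,y)$ switches off all neurons of sign $y$. Only the $M'$ active neurons of sign $-y$ are updated, each by $-\eta\omega\tilde x/\sqrt m$. This increases no pre-activation at a training point, so by induction the description holds at every step.

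Moreover, $y\hat f\le-\rho M'/m$. Thus $1-\omega\le e^{-\rho M'/m}$, and

$$
\tfrac12\le\omega\le1,\qquad\frac{M'}m(1-\omega)\le\frac1\rho\le n^{-8}. \tag{12}
$$

Divide all parameters by $\sigma$ and put $h=\eta/(\sigma\sqrt m)\le n^{-8}$. Each visit lowers the pre-activation of an active opposite-sign neuron by $2h\omega\ge h$. So all updates cease within $E=\lceil2\sqrt{\log m}/h\rceil$ epochs. The flows started at the $w_j$ also stop by time $hE=O(\sqrt{\log n})$.

Fix a neuron and let $S$ be its opposite class. Let $\hat V(s)$ interpolate linearly between its values at the ends of the epochs, with each epoch taking time $h$. Within an epoch,

$$
\hat V'=-\sum_{i\in S}\omega_iI_i\tilde x_i,\qquad I_i=\mathbf 1[V^{(i)}\cdot\tilde x_i>0],
$$

where $V^{(i)}$ is the value of the neuron when $i$ is visited. We have $\|V^{(i)}-\hat V\|\le3nh$ and $\|\hat V-V\|\le3nhE$. Applying (10) to $V^{(i)}$ and $V$ gives

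$$
\frac{d}{ds}\|\hat V-V\|^2\le O(n^2h)+O(nhE)\sum_{i\in S}(1-\omega_i)I_i .
$$

Average over the $m$ neurons of one sign, use (12), and integrate. The mean squared distance between the final neurons and the vectors $V_S(w_j)$ is $O(n^{-6}\log n)$.

Finally, condition on the labels. Symmetrization, the contraction inequality and (11) give

$$
\mathbb E\sup_{\|x\|=1}\Big|\frac1m\sum_j[V_S(w_j)\cdot\tilde x]_+-F_S(x)\Big|=O\big(\sqrt{d/m}\big)=O(n^{-8}).
$$

Markov's inequality completes the proof. $\square$

#### Step 2: The bias moves first

In Steps 2–5, $S$ is any set with $|S|\ge n/4$, and all indices lie in $S$. Write $V(s)=(w-W(s),-A(s))$, where

$$
A(s)=\sum_i\min(s,\alpha_i),\qquad W(s)=\sum_i\min(s,\alpha_i)\,x_i .
$$

For a fixed $\varepsilon\in(0,1/10)$, put $T_0=\lfloor(1-\varepsilon)T\rfloor$ and $T_1=T_0-1$. For integers $0\le u\le T_0$, put

$$
N_u=\tfrac14|S|\Pr(g_i>u+2)=n^{1-o(1)}e^{-u^2/2}\ge n^{\varepsilon}.
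$$

**Lemma 2.** *There is an event $\mathcal E$, whose complement has negligible probability, on which $\max_i|g_i|\le\log n$ and the following holds for every integer $0\le u\le T_0$. The function $A$ reaches $u$ at a time $s_u\le T/N_u$. At that time $\|W(s_u)\|\le1$, and at least $N_u$ indices are active.*

In particular, on $\mathcal E$,

$$
|z_i(s_u)-(g_i-u)|\le1. \tag{13}
$$

**Proof.** The function $\Theta(w)=\big(\sum_i\min\{[g_i-u-1]_+,1\}^2\big)^{1/2}$ is $\sqrt\Lambda$-Lipschitz, and $\mathbb E\Theta^2\ge4N_u$. Its variance is at most $\Lambda$, so $\mathbb E\Theta\ge\frac32\sqrt{N_u}$. By Gaussian concentration, $\Theta^2\ge N_u$ except with probability $e^{-N_u/(8\Lambda)}$. In that case at least $N_u$ indices have $g_i>u+1$. Let $\mathcal E$ be the event that this holds for all $u$ and that $\max_i|g_i|\le\log n$.

As long as $s\le n^{-\varepsilon/2}$ and $A(s)\le u$, we have $\|W(s)\|^2\le\Lambda sA(s)\le1$. During this time those $N_u$ indices stay active, so $A'\ge N_u$. Hence $A$ reaches $u$ by time $T/N_u<n^{-\varepsilon/2}$. $\square$

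#### Step 3: An expansion over the training points

Fix a unit vector $x$, and put $c_i=x\cdot x_i$ and $c=\max_{i\in S}c_i$. We use Gaussian interpolation in the manner of Slepian (1962). Let $\xi\sim\mathcal N(0,1)$ be independent of $w$. For $p\in[0,1]$, set $\bar p=\sqrt{1-p^2}$ and

$$
\zeta=p\,w\cdot x+\bar p\,\xi,\qquad H=\sum_i\alpha_i(1+pc_i).
$$

Then $\mathbb E[\zeta-H]_+$ equals $F_S(x)$ at $p=1$. At $p=0$ it equals

$$
B_S:=\mathbb E\Big[\xi-\sum_i\alpha_i\Big]_+,
$$

which does not depend on $x$.

The $\alpha_i$ depend only on $g=(g_i)_{i\in S}$. They are Lipschitz in $g$, because $V_S$ is Lipschitz and the $x_i$ are linearly independent. Let $h_i=\partial H/\partial g_i$, which vanishes when $g_i<0$.

For $p<1$,

$$
\frac d{dp}\mathbb E[\zeta-H]_+=\mathbb E\Big[\mathbf 1[\zeta>H]\Big(w\cdot x-\frac{p\xi}{\bar p}-\sum_i\alpha_ic_i\Big)\Big].
$$

Integrate the first term by parts in $w$ along $x$. Since $\mathbb E[\xi\mathbf 1[\xi>t]]$ is the Gaussian density at $t$, we get

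$$
\mathbb E\big[\mathbf 1[\zeta>H]\,w\cdot x\big]=\mathbb E\Big[\mathbf 1[\zeta>H]\,\frac{\xi}{\bar p}\Big(p-\sum_ic_ih_i\Big)\Big].
$$

Therefore

$$
B_S-F_S(x)=\sum_ic_i\int_0^1\mathbb E\Big[\mathbf 1[\zeta>H]\Big(\alpha_i+\frac{\xi h_i}{\bar p}\Big)\Big]\,dp. \tag{14}
$$

We next control $h_i$. For $g_i>0$, let $\mathcal R_i=\{l:\alpha_l\ge\alpha_i\}$.

**Lemma 3.** *Almost surely on $\{g_i>0\}$, we have $|h_i|\le4/(|\mathcal R_i|+3)$. Moreover, for any $\delta>0$, we have $h_i\ge-4n^{-\delta}$ provided that:*

- *$c_i\ge0$;*
- *$|c_l|\le n^{-3\delta}$ for all $l\in\mathcal R_i\setminus\{i\}$;*
- *$|G_{lj}|\le n^{-3\delta}$ for all distinct $l,j\in\mathcal R_i$.*

**Proof.** Relabel the indices with $g_l>0$ so that $\alpha_1\ge\alpha_2\ge\cdots$. The equation $z_l(\alpha_l)=0$ reads

$$
g_l=R_l\alpha_l+\sum_{j>l}(\tilde x_l\cdot\tilde x_j)\alpha_j,\qquad R_l=\sum_{j\le l}\tilde x_l\cdot\tilde x_j\ge\frac{l+3}2 .
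$$

A tie among these $\alpha_l$ confines $g$ to one of finitely many hyperplanes. Since $g$ has a density, the order is almost surely strict, and hence locally constant.

Let $i$ have position $r=|\mathcal R_i|$. Put $k_l=R_r\,\partial\alpha_l/\partial g_r$ and $U_l=\sum_{j=l}^rk_j\tilde x_j$. The triangular system gives $k_l=0$ for $l>r$ and $k_r=1$. For $l<r$ it gives

$$
k_l=-\frac{\tilde x_l\cdot U_{l+1}}{R_l},\qquad U_l=\Big(I-\frac{\tilde x_l\tilde x_l^\top}{R_l}\Big)U_{l+1}.
$$

These matrices are contractions, so $\|U_l\|\le\sqrt2$ and $|k_l|\le1$. The first claim follows from $h_i=U_1\cdot(px,1)/R_r$.

If $r>n^\delta$, the second claim follows from the first. Otherwise let $b_l$ be the last coordinate of $U_l$. Then $b_r=1$ and

$$
b_l\ge(1-1/R_l)\,b_{l+1}-rn^{-3\delta}.
$$

So $b_1\ge-r^2n^{-3\delta}\ge-n^{-\delta}$, and

$$
U_1\cdot(px,1)=b_1+pc_i+p\sum_{l<r}k_lc_l\ge-2n^{-\delta}.\qquad\square
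$$

#### Step 4: Upper bounds

Let $Y_i=\mathbf 1[\zeta>H](\alpha_i+|\xi h_i|)$. Since $Y_i\le|g_i|+|\xi|$, its expectation outside $\mathcal E\cap\{|\xi|\le\log n\}$ is negligible. In this step we work on that event.

Since $1+pc_l\ge0$, we have $H\ge A(s_{T_0})+p\,x\cdot W(s_{T_0})\ge T_1$. Hence $\zeta>H$ implies $\zeta>T_1$.

If $0<g_i\le T_1$, take $u=\lceil g_i\rceil+1$. By (13), $i$ is inactive at $s_u$, so $\alpha_i\le T/N_u$ and $|\mathcal R_i|\ge N_u$. Lemma 3 then yields

$$
\alpha_i+|h_i|\le n^{-1+o(1)}e^{g_i^2/2}\qquad(0<g_i\le T_1). \tag{15}
$$

**Lemma 4.** *Let $p<1$, $\bar c\in[0,1]$, $c_i\le\bar c$ and $\beta\in[0,1/2]$. Then*

$$
\mathbb E\big[Y_i;\ g_i\le(1-\beta)T_1\big]\le n^{-(1-\varepsilon)^2(\chi(\bar c)+\beta\bar c)+o(1)},\qquad\mathbb EY_i\le n^{-\chi(\bar c)+o(1)}.
$$

**Proof.** Put $\gamma=pc_i$. Given $g_i$, the variable $\zeta$ has law $\mathcal N(\gamma g_i,1-\gamma^2)$. For $\gamma\ge0$ and $0<g_i\le(1-\beta)T_1$,

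$$
\Pr(\zeta>T_1\mid g_i)\le\exp\Big(-\frac{T_1^2}2\cdot\frac{(1-\gamma+\beta\gamma)^2}{1-\gamma^2}\Big)\le\exp\Big(-\frac{T_1^2}2\cdot\frac{1-\gamma+2\beta\gamma}{1+\gamma}\Big).
$$

The last fraction decreases in $\gamma$, so it is at least $\chi(\bar c)-1+\beta\bar c$. For $\gamma<0$, the bound for $\gamma=0$ applies.

Now multiply by (15) and integrate over $g_i$. The factor $e^{g_i^2/2}$ cancels the Gaussian density, which proves the first claim.

For the second claim, take $\beta=0$. The remaining event $g_i>T_1$ contributes at most

$$
2\log n\cdot\Pr(\zeta+g_i>2T_1)\le n^{-(1-\varepsilon)^2\chi(\bar c)+o(1)}.
$$

The claim follows because $Y_i$ does not depend on $\varepsilon$, which is arbitrary. $\square$

The next lemma shows that negative values of $h_i$ matter only at lower order.

**Lemma 5.** *There is a constant $\delta_0>0$, depending only on $q$, such that if $c\ge1/3$ and $c_i\ge0$, then*

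$$
\mathbb E\big[\mathbf 1[\zeta>H]\,|\xi|\,[-h_i]_+\big]\le n^{-\chi(c)-\delta_0}.
$$

**Proof.** Take $\delta=(1-q)/100$, $\beta=\delta/20$ and $\varepsilon=\beta/100$. By Lemma 4, the event $g_i\le(1-\beta)T_1$ contributes at most $n^{-\chi(c)-\beta/4}$.

Now suppose $g_i>(1-\beta)T_1$ and $\zeta>H$. Put $u=\lfloor(1-\beta)T_1\rfloor-1$ and $T_2=u-1$, so that $T_2^2/2\ge(1-4\beta)\log n$. By (13), $i$ is active at $s_u$, and hence so is every $l\in\mathcal R_i$. By (13) again, $g_l>T_2$ for all $l\in\mathcal R_i$. Also $\zeta>T_2$.

Let $\mathcal B$ be the set of $l\ne i$ with $\max(|c_l|,|G_{il}|)>n^{-3\delta}$. By (6), $|\mathcal B|\le2\Lambda n^{6\delta}$. We distinguish three cases.

*Case 1: some $l\in\mathcal B$ lies in $\mathcal R_i$.* Then $\zeta+(g_i+g_l)/2>2T_2$. This Gaussian has variance at most $2(1+c-25\delta)$. Since $\chi(c)+12\delta\le\chi(c-25\delta)\le2$, the case has probability at most

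$$
|\mathcal B|\,n^{-(1-4\beta)\chi(c-25\delta)}\le n^{-\chi(c)-\delta}.
$$

*Case 2: two distinct $l,j\in\mathcal R_i\setminus(\mathcal B\cup\{i\})$ have $|G_{lj}|>n^{-3\delta}$.* By (6), there are at most $\Lambda n^{1+6\delta}$ candidate pairs. For such a pair,

$$
\frac{\zeta+g_i}{1+c}+\frac{g_l+g_j}{1+q}>\big(\chi(c)+\chi(q)\big)T_2,
$$

and the left side has variance at most $\chi(c)+\chi(q)+o(1)$. Since $\chi(q)\ge1+50\delta$, the case has probability at most

$$
n^{1+6\delta-(1-4\beta)(\chi(c)+\chi(q))+o(1)}\le n^{-\chi(c)-\delta}.
$$

*Case 3: neither occurs.* Then $h_i\ge-4n^{-\delta}$ by Lemma 3. Also $\Pr(\zeta+g_i>2T_2)\le n^{-\chi(c)+8\beta}$. This case contributes at most $n^{-\chi(c)-12\beta+o(1)}$.

In Cases 1 and 2 the integrand is at most $\log n$. So $\delta_0=\beta/5$ works. $\square$

#### Step 5: The nearest point dominates

**Lemma 6.** *If $c_i=c\ge1/3$, then $\int_0^1\mathbb E[\mathbf 1[\zeta>H]\,\alpha_i]\,dp\ge n^{-\chi(c)-o(1)}$.*

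**Proof.** Fix $\vartheta\in(0,1/20)$ and take $\varepsilon=\vartheta^2$. Let $p\in[1-2\vartheta,1-\vartheta]$ and $\gamma=pc$. Consider the event

$$
\mathcal D=\big\{g_i\in[T,T+1],\ \ \zeta-(1+13\varepsilon)T\in[0,1]\big\}.
$$

The joint density of $(g_i,\zeta)$ is at least

$$
\frac1{2\pi}\exp\Big(-\frac{(\zeta-g_i)^2}{2(1-\gamma^2)}-\frac{\zeta g_i}{1+\gamma}\Big),
$$

so $\Pr(\mathcal D)\ge n^{-\chi(c)-O(\vartheta)}$.

Condition on values of $(g_i,\zeta)$ in $\mathcal D$. Each $g_l$ is then Gaussian with variance at most $1$ and mean $\lambda_1pc_l+\lambda_2G_{il}$, where

$$
\lambda_1=\frac{\zeta-\gamma g_i}{1-\gamma^2},\qquad\lambda_2=\frac{g_i-\gamma\zeta}{1-\gamma^2}.
$$

Both coefficients are nonnegative and $O(T/\vartheta)$. Since $c_l\le c$, every mean is at most $\lambda_1\gamma+\lambda_2=g_i\le T+1$. By (6), only $O_\vartheta(\Lambda)$ of the means exceed $\varepsilon T/2$. Therefore, with conditional probability $1-o(1)$:

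1. All $g_l\le(1+2\varepsilon)T$. Indeed, a union bound gives failure probability at most $n^{1-(1+3\varepsilon/2)^2}+n^{-4\varepsilon^2+o(1)}$.
2. At most $n^{5\varepsilon}$ indices have $g_l>T_1$. Indeed, their expected number is at most $n^{1-(1-2\varepsilon)^2}+O_\vartheta(\Lambda)$.

So $\mathcal D$, $\mathcal E$ and these two properties hold together with probability at least $n^{-\chi(c)-O(\vartheta)}$. We work on that event.

By (13) and property 1, every $z_l(s_{T_0})\le3\varepsilon T+2$. Each unit increase of $A$ lowers every $z_l$ by at least $1/2$. So $A$ increases by at most $6\varepsilon T+4$ after $s_{T_0}$, and

$$
H\le T_0+1+2(6\varepsilon T+4)\le(1+11\varepsilon)T+9<\zeta .
$$

Also $z_i(s_{T_0})\ge\varepsilon T-1\ge2$. By (13) and property 2, at most $n^{5\varepsilon}$ indices are active after $s_{T_0}$. So $z_i$ then falls at rate at most $2n^{5\varepsilon}$, which gives $\alpha_i\ge n^{-5\varepsilon}$.

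The integral is therefore at least $\vartheta\,n^{-\chi(c)-O(\vartheta)}$, and $\vartheta$ is arbitrary. $\square$

We now insert these estimates into (14), noting that $\int_0^1dp/\bar p=\pi/2$. Fix a small $\vartheta>0$. By (6) and Lemma 4, the indices with $c_i\le\vartheta$ contribute at most

$$
\sqrt{n\Lambda}\;n^{-\chi(\vartheta)+o(1)}\le n^{-3/2+2\vartheta+o(1)}
$$

in absolute value. There are at most $\Lambda/\vartheta^2$ other indices, and each contributes at most $n^{-\chi(c)+o(1)}$ in absolute value. Since $\chi(1/3)=3/2$ and $\vartheta$ is arbitrary,

$$
|B_S-F_S(x)|\le n^{-\chi(\max\{c,1/3\})+o(1)}. \tag{16}
$$

Now let $c\ge1/3+\kappa$, and take $\vartheta$ small compared with $\kappa$. Consider the indices with $c_i>\vartheta$. Since $\mathbb E[\xi\mathbf 1[\zeta>H]\mid w]\ge0$, Lemma 5 shows that their $h_i$-terms sum to at least $-n^{-\chi(c)-\delta_0+o(1)}$. Their $\alpha_i$-terms are nonnegative, and by Lemma 6 one of them is at least $n^{-\chi(c)-o(1)}$. Together with (16), this gives

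$$
B_S-F_S(x)=n^{-\chi(c)+o(1)}\qquad(c\ge1/3+\kappa). \tag{17}
$$

Both estimates are uniform in $x$ and $S$.

#### Step 6: The constant terms cancel

**Lemma 7.** *With high probability over the labels, $|B_{S_+}-B_{S_-}|\le n^{-3/2+o(1)}$.*

**Proof.** Let $i\in S$ and $|S\setminus\{i\}|\ge n/4$. By Lemma 2, the final biases for $S$ and for $S\setminus\{i\}$ are both at most $-T_0$, except with negligible probability. By (11) and the independence of $\xi$, up to a negligible term,

$$
|B_S-B_{S\setminus\{i\}}|\le\sqrt2\,\Pr(\xi>T_0)\,\mathbb E\alpha_i .
$$

By (15), $\mathbb E\alpha_i\le n^{-1+o(1)}+\log n\cdot\Pr(g_i>T_1)$. So both factors are at most $n^{-(1-\varepsilon)^2+o(1)}$. As $\varepsilon$ is arbitrary, $|B_S-B_{S\setminus\{i\}}|\le n^{-2+o(1)}$.

Suppose both classes have at least $n/3$ points. Then flipping the label of one group moves at most $\Lambda$ points, and changes $B_{S_+}-B_{S_-}$ by at most $n^{-2+o(1)}$. The other labelings have negligible probability, and $0\le B_S\le1$ always. The Efron–Stein inequality thus bounds the variance by $n^{-3+o(1)}$. The mean is zero by symmetry, and Chebyshev's inequality finishes the proof. $\square$

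**Proof of Theorem 2.** By Lemmas 1 and 7, with high probability and uniformly in $x$,

$$
\frac{y\,f^{SAM}(x)}{\sigma\sqrt m}=\big(B_{S_y}-F_{S_y}(x)\big)-\big(B_{S_{-y}}-F_{S_{-y}}(x)\big)+O\big(n^{-3/2+o(1)}\big).
$$

By (17), the first term is $n^{-\chi(c_y(x))+o(1)}$. We have $\chi'\le-1/2$ on $[0,1]$. So by (16) and the assumption on $c_y(x)$, the other two terms are smaller by a factor of at least $n^{\kappa/2-o(1)}$. $\square$

### A.3 Proof for Theorem 3

**Proof.** Put $z_i=Wx_i+b$. As $\epsilon=(\epsilon_W,\epsilon_b,\epsilon_\psi)$ ranges over the ball of radius $\rho$, the pair $(\epsilon_Wx_i+\epsilon_b,\epsilon_\psi)$ ranges over a set that is the same for all unit vectors $x_i$. So the $i$-th loss term of (1) has the form $\varphi_{y_i}(z_i,\psi)$.

At a minimizer, $W$ vanishes on the orthogonal complement of the data. Such matrices are freely parametrized by the $z_i$, and by orthonormality,

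$$
J=\sum_i\Big(\varphi_{y_i}(z_i,\psi)+\lambda\|z_i-b\|^2\Big)+\lambda\|b\|^2+\lambda\|\psi\|^2 .
$$

Hence every minimizer satisfies $(n+1)b=\sum_iz_i$, and each $z_i$ minimizes its own summand.

Let $y_i=y_l$. Then $z_i$ and $z_l$ minimize the same function. Replacing $z_i$ by $z_l$ gives another global minimizer with the same $b$. The identity for $b$ holds for both minimizers, which forces $z_i=z_l$.

Now fix $i$. Let its class have size $N$ and mean $\mu$, and let the other class have size $N'$ and mean $\mu'$. The vector

$$
x'=\sqrt{\frac{1-1/N'}{1-1/N}}\,(x_i-\mu)+\mu'
$$

has unit norm. Since $W(x_i-\mu)=0$, we have $Wx'=Wx_l$ for every $l$ in the other class. So $f_\theta$ fails either at $x_l$ or at $x'$, viewed as a perturbation of $x_i$. Finally,

$$
x'\cdot x_i=\sqrt{(1-1/N)(1-1/N')}\ge1-4/n,
$$

so $\|x'-x_i\|^2\le8/n$. $\square$

### A.4 Proof for Theorem 4

**Proof.** Let $\|\delta\|\le\Delta/2-\kappa$ and $x=(x_i+\delta)/\|x_i+\delta\|$. Since $\|\delta\|\le\sqrt3/2$, the angle between $x$ and $x_i$ is at most $\pi/3$. Hence $c_{y_i}(x)\ge1/2$.

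If $y_l\ne y_i$ and $D=\|x_i-x_l\|\ge\Delta$, then

$$
(x_i+\delta)\cdot(x_i-x_l)\ge D^2/2-\|\delta\|D\ge\kappa\Delta .
$$

So $c_{y_i}(x)-c_{-y_i}(x)\ge\kappa\sqrt{2-2q}/2$. Theorem 2, applied with a smaller constant, gives

$$
y_if^{SAM}(x)\ge n^{8-4/3-o(1)}\ge n^6.
$$

Both claims follow, since $\ell(z)\le e^{-z}$. $\square$

### A.5 Proof for Theorem 5

**Proof.** We first verify (4). The following standard facts hold with high probability:

- Every cluster contains between $1$ and $O(\log^Ck)$ training points.
- All normalizing factors equal $\sqrt{1+\nu^2}+o(1)$.
- Inner products of distinct training points equal $q_0+o(1)$ within a cluster and $o(1)$ across clusters.
- The $d\times n$ matrix of noise vectors $\xi_i$ has operator norm at most $2$. After projecting out $\mu_1,\dots,\mu_k$, its least singular value is at least $\sqrt{3/4}-1/2-o(1)>1/3$.

So the eigenvalues of $G$ lie between $\Omega(\nu^2)$ and $O(\log^Ck)$. Thus (4) holds with $q=(1+q_0)/2$, after enlarging $C_0$ if necessary. The cluster labels are independent of the inputs. Hence Theorem 2 applies, with the clusters as groups.

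*Part 1.* Let $(x,y)$ be a fresh example, and let $x_i$ be a training point from its cluster. With probability $1-o(1)$, we have $x\cdot x_i=q_0+o(1)$, and $x\cdot x_l=o(1)$ for all $l\in S_{-y}$. For $\|\delta\|\le q_0/\sqrt2-\kappa$ and $l\in S_{-y}$,

$$
(x+\delta)\cdot(x_i-x_l)\ge q_0-\sqrt2\,\|\delta\|-o(1)\ge\kappa .
$$

So $x'=(x+\delta)/\|x+\delta\|$ satisfies $c_y(x')\ge c_{-y}(x')+\kappa/2$. By the triangle inequality for angles,

$$
c_y(x')\ge\cos\Big(\arccos q_0+\arcsin\frac{q_0}{\sqrt2}\Big)-o(1)=\frac{q_0}{\sqrt{4-2q_0^2}+\sqrt{2-2q_0^2}}-o(1).
$$

The fraction increases in $q_0$, and it exceeds $0.37$ because $q_0\ge0.86$. Theorem 2 now gives $yf^{SAM}(x')>0$ for all such $\delta$ simultaneously.

*Part 2.* With high probability, all but $o(k)$ clusters can be matched in oppositely labeled pairs. Couple the examples of two matched clusters by giving them the same noise. With probability $1-o(1)$, the two inputs are at distance $\sqrt{2q_0}+o(1)$. Their balls of radius $\sqrt{q_0/2}+\kappa$ then intersect, so at most one of the two is classified robustly. $\square$
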